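# Private Tariffs Can Make Manipulation-Proof Energy Storage Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** When prices are exogenous, the Lyapunov controller DR-ESM comes within $\epsilon$ of the optimal cost using a battery of size $O(1/\epsilon)$. We ask how large the batteries must be when a utility selects tariffs from a finite menu to serve its own objective. The users must keep the lookahead cost guarantee of DR-ESM with accuracy $\epsilon$, and must hold the utility's long-run payoff to at most $\delta$ above its Stackelberg value. We consider markets whose averaged responses are smooth and nondegenerate. For one user, DR-ESM meets both requirements with capacity $O(1/\epsilon+1/\delta^2)$. For several users who see only their own tariffs, the worst-case capacity is $\epsilon^{-1}e^{\Theta(1/\delta)}$ for small $\epsilon$ and $\delta$. The lower bound holds in an explicit two-user market for *all* causal controllers. The upper bound is attained by a statistics-free algorithm that splits each battery into compartments of geometrically increasing size and runs DR-ESM on one of them, selected by a shared random seed. If tariffs are published after $D$ slots, capacity $(\epsilon^{-1}+D)\,\mathrm{poly}(1/\delta)$ suffices, with a degree that depends on the menu size.

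## I. Introduction

A household that hands its battery and flexible load to an algorithm becomes predictable to the company that sets its prices. Huang, Walrand and Ramchandran [1] designed such an algorithm, DR-ESM, for a user who consumes, stores, buys and sells energy. It uses no statistics, and it comes with a sizing rule: capacity $O(1/\epsilon)$ brings the average cost within $O(\epsilon)$ of optimal. Their cost analysis fixes a price law and then lets the battery grow. A utility can act in the opposite order, first observing the installed batteries and then designing prices to suit them.

We study the sizing problem in this second order. If the utility draws tariffs from a fixed mix, and users with unlimited storage respond optimally, its best payoff is the *Stackelberg value* $u^*$. We call anything it earns above $u^*$ its *gain*. We seek controllers that keep the gain below $\delta$ while remaining *$\epsilon$-efficient*: for every $L$, they lose at most $\epsilon L$ per slot against a user who can plan $L$ slots ahead.

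The difficulty is that efficiency and finite capacity pull in different directions. An efficient battery must absorb fast price changes, and a finite battery cannot absorb slow ones. Between these time scales, a causal controller lags behind the price. With two users, the utility can align the lag of each with the tariff of the other.

Earlier work on storage control bounds the user's own cost, through Lyapunov methods [1]–[3] or regret analysis [4], [5]. Pricing against optimizing consumers with storage is studied in [6], [7], and strategic battery owners in [8], [9]. Our criterion comes from learning in games. There, some no-regret learners can be exploited [10], while no-swap-regret learners hold an opponent to its Stackelberg value [11]. The closest positive results concern a single bidder who uses gradient ascent [12] or paces a budget with a proportional controller [13]. We know of no earlier bound on the storage that several independently controlled users need for this purpose.

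For finite menus, and under the regularity condition of Section II-C, we obtain the following capacities per user.

| Setting | Capacity | Result |
|---|---|---|
| One user | $O(1/\epsilon+1/\delta^2)$ suffices | Theorem 1 |
| Two users, private tariffs, one explicit market, small $\epsilon,\delta$ | $\epsilon^{-1}e^{\Omega(1/\delta)}$ is necessary | Theorem 2 |
| Any number of users, private tariffs, shared seed | $\epsilon^{-1}e^{O(1/\delta)}$ suffices | Theorem 3 |
| Tariffs published after $D$ slots, shared seed | $(\epsilon^{-1}+D)\,\mathrm{poly}(1/\delta)$ suffices | Theorem 4 |

Theorems 2 and 3 are the main results. Theorem 1 is a storage counterpart of [13] and serves as a baseline.

Several ideas are borrowed. The lower bound is inspired by Bode's gain–phase relation [14], although it applies to nonlinear controllers, and it is an impossibility result for uncoupled behavior in the spirit of [15]. Mixing geometrically spaced time scales is the idea behind recent swap-regret and calibration algorithms [16]–[18]. Theorem 4 uses the public forecaster of Kakade and Foster [19].

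Section II gives the model. Section III treats one user, Section IV private tariffs, and Section V published tariffs. Section VI concludes.

## II. System Model

There are $N$ users and one utility. Time is slotted.

### A. Users and storage

In slot $t$, user $i$ observes $\omega_i(t)$, which contains its own tariff, prices, renewable output and disutility state. It selects a feasible action $y$, consisting of consumption, trades and battery operations. The action has a bounded cost $f_i(y,\omega_i)$ and a net storage flow $x_i(y)\in[-R,R]$. The battery level obeys
$$E_i(t+1)=E_i(t)+x_i(t),\qquad 0\le E_i(t)\le C. \tag{1}$$

For an *internal price* $\lambda\in\mathbb R$, let $y_i(\lambda,\omega_i)$ be a fixed measurable minimizer of $f_i-\lambda x_i$. Its flow $X_i(\lambda,\omega_i)$ is nondecreasing in $\lambda$. We assume that for some known $\bar p$,
$$X_i(\lambda,\cdot)\le0\ \text{ if }\lambda<0,\qquad X_i(\lambda,\cdot)\ge0\ \text{ if }\lambda>\bar p. \tag{2}$$

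The model of [1], including losses, demand response and selling, has this property. The proofs of the energy bounds in [1] establish (2) with $\bar p$ equal to the largest price divided by the charging efficiency. That model also requires the gross discharge to be available at the start of a slot. An untouched reserve of size $O(1)$ ensures this, and we do not mention it again.

### B. Tariffs and information

At the start of slot $t$, the utility chooses a tariff profile $a(t)$ from a finite menu $\mathcal A$. It may randomize and may use the entire past. Then $\omega(t)=(\omega_1(t),\dots,\omega_N(t))$ is drawn afresh from a law that depends only on $a(t)$. After the users act, the utility receives a bounded payoff $u(a,\omega,y_1,\dots,y_N)$, such as its profit.

A user knows its own observations up to the current slot. All users share a random seed, whose future draws the utility cannot see. Everything else about a slot is disclosed only after $D$ further slots have passed. *Private tariffs* means $D=\infty$.

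### C. Objective

Divide time into frames of $L$ slots. The *$L$-slot lookahead cost* of a frame is the least total cost of actions with zero total flow, chosen with knowledge of the whole frame [3]. A controller is **$\epsilon$-efficient** if, for every $L\ge1$ and every utility strategy, the limit superior of its expected average excess over the lookahead cost is at most $\epsilon L$.

For $\lambda\in\mathbb R^N$, define
$$\mu_i(a,\lambda_i)=\mathbb E\{X_i(\lambda_i,\omega_i)\mid a\},\qquad U(a,\lambda)=\mathbb E\{u(a,\omega,(y_i(\lambda_i,\omega_i))_i)\mid a\}.$$
We extend $\mu=(\mu_i)_i$ and $U$ linearly to first arguments in $\mathbb R^{\mathcal A}$. Let $\mathcal P$ be the simplex of tariff mixes. The market is **regular** if:

1. The functions $\mu_i(a,\cdot)$ and $U(a,\cdot)$ are Lipschitz.
2. For each $Q\in\mathcal P$, each $\mu_i(Q,\cdot)$ has a unique zero $\lambda_i^*(Q)$, at which its derivative is positive.
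3. The functions $\mu(a,\cdot)$ and $U(a,\cdot)$ are $C^2$ on a neighborhood of $\lambda^*(\mathcal P)$.

Under i.i.d. tariffs with law $Q$, the rule $y_i(\lambda_i^*(Q),\cdot)$ has zero mean flow and minimizes $f_i-\lambda_i^*(Q)x_i$. It is therefore an optimal policy for unlimited storage. The Stackelberg value is
$$u^*=\max_{Q\in\mathcal P}U(Q,\lambda^*(Q)).$$
The **gain** against given controllers is the supremum, over utility strategies, of
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,u(t)-u^*.$$

We record three consequences of regularity. Throughout, $K$ denotes a constant that depends only on the market and may change between lines. Let $\Lambda=[-1,\bar p+1]^N$. Uniqueness of the zero makes $\lambda^*$ continuous. Monotonicity, the positive derivative and compactness then give $\gamma>0$ such that
$$(\lambda-\lambda^*(Q))\cdot\mu(Q,\lambda)\ge\gamma|\lambda-\lambda^*(Q)|^2\quad\text{on }\mathcal P\times\Lambda. \tag{3}$$
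Taking $\lambda=\lambda^*(Q')$ shows that $\lambda^*$ is Lipschitz. Next,
$$U(Q,\lambda)-u^*\le K|\lambda-\lambda^*(Q)|\le K|\mu(Q,\lambda)|. \tag{4}$$
Finally, let $F_i(Q)=\partial_{\lambda_i}U/\partial_{\lambda_i}\mu_i$, evaluated at $(Q,\lambda^*(Q))$. The map $F$ is Lipschitz, and $U(Q,\cdot)-F(Q)\cdot\mu(Q,\cdot)$ has zero gradient at $\lambda^*(Q)$. Taylor's theorem near that point, and boundedness away from it, give
$$U(Q,\lambda)\le u^*+F(Q)\cdot\mu(Q,\lambda)+K|\lambda-\lambda^*(Q)|^2. \tag{5}$$

### D. Discussion of the model

Some efficiency requirement is essential, since a controller could otherwise stop using its battery whenever prices looked suspicious. We use the guarantee that DR-ESM itself satisfies (Lemma 1). Regularity concerns only averaged responses, so individual decisions may be discontinuous in the price. Our algorithms know neither $u$ nor the laws of $\omega$.

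In the proofs we fix a utility strategy and write $\langle Z\rangle$ for a limit of $T^{-1}\sum_{t<T}\mathbb E Z(t)$ along a fixed free ultrafilter. This functional is linear, positive and shift invariant. A bound valid for every such limit holds for both the limit superior and the limit inferior. We put
$$\|Z\|^2=\langle|Z|^2\rangle,\qquad \Delta_mZ(t)=Z(t+m)-Z(t),\qquad \Delta=\Delta_1.$$
The unit vector of $a(t)$ is $\alpha(t)\in\mathcal P$. The history up to and including the choice of $a(t)$ is $\mathcal F_t$.

## III. Algorithm Design for One User

### A. DR-ESM with compartments

All our algorithms have the following form. DR-ESM is the case $k=1$, up to the choice of its additive offset.

**Compartment DR-ESM.** Fix $V_1,\dots,V_k\ge\max(1,R)$. Each user keeps $k$ accounts within its battery. Account $j$ has capacity $\bar pV_j+2R$, level $E_i^j$, and internal price
$$\lambda_i^j(t)=\big(\bar pV_j+R-E_i^j(t)\big)/V_j .$$
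In every slot:

1. Use the shared seed to draw an index $J$ with probabilities $\pi_j(t)$, which are determined by earlier slots.
2. Take the action $y_i(\lambda_i^J(t),\omega_i(t))$ and add its flow to account $J$. ◇

**Lemma 1.** *Every account stays within its capacity, and $\lambda^j(t)\in\Lambda$. If $\pi$ changes at most once every $n$ slots, the algorithm is $\epsilon$-efficient for*
$$\epsilon=2R^2/V_{\min}+R(\bar p+2)/n,$$
*where $V_{\min}=\min_jV_j$ and $n=\infty$ is allowed. Under i.i.d. tariffs, its average cost is within $R^2/(2V_{\min})$ of the optimum for unlimited storage.* ◇

*Proof.* See Appendix A. ∎

### B. Performance analysis

**Theorem 1.** *In a regular market with one user, the gain against DR-ESM with parameter $V\ge\max(1,R)$ is at most $K/\sqrt V$. Hence, for $\epsilon,\delta\in(0,1]$, capacity $O(1/\epsilon+1/\delta^2)$ gives $\epsilon$-efficiency and gain at most $\delta$.* ◇

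The reason is that a scalar internal price crosses each level equally often in the two directions. The flow is therefore nearly balanced at every level separately.

*Proof.* Take a uniform grid on $\Lambda$ with spacing $h=\Theta(V^{-1/2})$. Let $\phi_b$ be the tent function at node $b$, so that $\sum_b\phi_b=1$ and $\sum_b|\phi_b'|=2/h$ almost everywhere.

A primitive of $\phi_b$, evaluated at $\lambda(t)$, has zero average increment. Since $\Delta\lambda=-x/V$, Taylor's formula gives
$$\sum_b\big|\langle\phi_b(\lambda)\mu(\alpha,\lambda)\rangle\big|\le R^2/(Vh).$$
Put $w_b=\langle\phi_b(\lambda)\rangle$ and, when $w_b>0$, $Q_b=\langle\phi_b(\lambda)\alpha\rangle/w_b$. Then
$$\sum_bw_b|\mu(Q_b,b)|\le R^2/(Vh)+Kh .$$
By (4),
$$\langle u\rangle\le\sum_bw_bU(Q_b,b)+Kh\le u^*+K\big(h+1/(Vh)\big).$$
The capacity bound follows from Lemma 1. ∎

## IV. Several Users with Private Tariffs

### A. A lower bound for all controllers

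Define the market $\mathcal M_0$ as follows. There are two users of the kind considered in [1]. Each has a lossless battery with unit rates, no renewable source, an ample grid connection, and equal buying and selling prices. Consumption then separates from storage, and the lookahead policy optimizes it slot by slot. We may therefore drop it, leaving a flow $x_i\in[-1,1]$ with cost $p_ix_i$. Let
$$\mathcal A=\{-1,1\}^2,\qquad p_i=4+a_i+w_i,\qquad u=a_2x_1-a_1x_2, \tag{6}$$
where the $w_i(t)$ are independent and uniform on $[-3,3]$. This payoff is the utility's margin on battery trades if configuration $a$ has unit delivery costs $4+w_1+a_1-a_2$ and $4+w_2+a_1+a_2$.

For $\lambda_i\in[2,6]$ we have $\mu_i(a,\lambda_i)=(\lambda_i-4-a_i)/3$. So $\mathcal M_0$ is regular, with $\lambda_i^*(Q)=4+m_i$, where $m_i=\mathbb E_Qa_i$. For every $Q$,
$$U(Q,\lambda^*(Q))=\tfrac13\mathbb E_Q\{a_2(m_1-a_1)-a_1(m_2-a_2)\}=0 .$$
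Thus $u^*=0$.

**Theorem 2.** *There are absolute constants $\epsilon_0,c,K_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $C\ge1/\epsilon$ and*
$$K_0\,C\sqrt{\log(2+\epsilon C)}\le D\le\infty .$$
*In $\mathcal M_0$, there is an open-loop utility strategy that, against every pair of $\epsilon$-efficient controllers with capacity $C$, has long-run payoff at least*
$$u^*+\frac{c}{\log(2+\epsilon C)}. \tag{7}$$
◇

The controllers may have unlimited memory, and may know both $u$ and the law of the utility's strategy. The condition $C\ge1/\epsilon$ is harmless, since capacity can be left unused.

For DR-ESM we have $\epsilon C=O(1)$. Two DR-ESM users in $\mathcal M_0$ therefore concede a gain that stays bounded away from zero as $V\to\infty$, in contrast with Theorem 1.

*Proof.* Let $\eta$ be a small absolute constant with $1/\eta$ an integer, and let $H_0$ be a large absolute constant chosen after $\eta$. Set $\epsilon_0=\eta^3$ and
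$$n=\lfloor\eta^3/\epsilon\rfloor,\quad H=H_0+(C/n)^2,\quad \rho=1-\frac1H,\quad \kappa=\frac{\eta^2}{2\log(2H)} .$$
Then $1/\kappa=O(\log(2+\epsilon C))$. Group the slots into blocks of length $n$, indexed by $\tau$.

*Step 1: the strategy.* The odd kernel $\operatorname{sgn}(h)\rho^{|h|}$, $h\in\mathbb Z$, has Fourier transform $-\mathrm i\psi$, where
$$\psi(\theta)=\frac{2\rho\sin\theta}{1-2\rho\cos\theta+\rho^2}.$$
The Hermitian matrix with diagonal entries $\kappa|\psi|$ and off-diagonal entries $\pm\mathrm i\kappa\psi$ is positive semidefinite. It is the spectral density of a real, centered, stationary Gaussian pair $(Z_1,Z_2)$ with
$$\mathbb E\{Z_2(\tau)Z_1(\tau-h)\}=\kappa\operatorname{sgn}(h)\rho^{|h|}, \tag{8}$$
$$\operatorname{Var}Z_i=\frac{\kappa}{2\pi}\int_{-\pi}^{\pi}|\psi|=\frac{2\kappa}{\pi}\log\frac{1+\rho}{1-\rho}\le\frac{\eta^2}{2}.$$

Let $\xi_1,\xi_2$ be standard Gaussian white noises. Let $Y_1,Y_2$ be centered stationary Gaussian autoregressions with covariance $\rho^{|h|}$. These four processes are independent of one another and of $(Z_1,Z_2)$. Define
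$$G_i=\xi_i+Z_i+\sqrt\kappa\,Y_i .$$
The utility plays $a_i=\operatorname{sgn}G_i(\tau)$ throughout block $\tau$.

If $D<\infty$, the utility starts an independent copy of all these two-sided processes every $D'=n\lfloor D/n\rfloor\ge D/2$ slots. We call these periods epochs. Nothing about an epoch is disclosed while it lasts. If $D=\infty$, there is one epoch.

Since $G_i-\xi_i$ is independent of $\xi_i$ and has variance at most $\eta^2$,
$$\Pr\{a_i\ne\operatorname{sgn}\xi_i\}\le\Pr\{|\xi_i|\le|G_i-\xi_i|\}\le\eta. \tag{9}$$

*Step 2: an efficient battery responds to the fast noise.* Fix a user and drop its index. Put
$$x^\circ=-\operatorname{sgn}(p-4),\qquad x^\#=-\operatorname{sgn}(\operatorname{sgn}\xi+w).$$
The level is bounded, so $\langle x\rangle=0$. Hence
$$\langle px\rangle=-\langle|p-4|\rangle+\langle|p-4|\,|x-x^\circ|\rangle .$$

Use frames of length $L=n/\eta^2$, so that $\epsilon L\le\eta$. Moving some entries of $x^\circ$ toward zero balances a frame. Its lookahead cost is therefore at most $-\sum|p-4|+4|\sum x^\circ|$.

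The block averages of $x^\#$ are independent, centered and bounded by one. Together with (9), this gives $\mathbb E|\sum x^\circ|\le3\eta L$. Efficiency now implies
$$\langle|p-4|\,|x-x^\circ|\rangle\le13\eta .$$

The density of $p$ is at most $1/6$. Splitting at $|p-4|=\sqrt\eta$ gives $\langle|x-x^\circ|\rangle\le14\sqrt\eta$, and then $\|x-x^\#\|^2\le32\sqrt\eta$. Also $\langle-x^\#\xi\rangle=\mathbb E|\xi|/3>1/4$. By Cauchy–Schwarz, we can fix $\eta$ so small that
$$\langle-x_i\xi_i\rangle\ge1/5,\qquad i=1,2. \tag{10}$$

*Step 3: a finite battery cannot respond to the slow noise.* Within an epoch, let $\mathcal G_\tau$ be generated by:

- the users' random seeds and the history before the epoch;
- the sequence $w_1$;
- the values $G_1(\tau')$, $\tau'\le\tau$, of the current copy.

All actions of user 1 in block $\tau$ are $\mathcal G_\tau$-measurable. Its level $E_\tau$ at the start of that block is $\mathcal G_{\tau-1}$-measurable.

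The innovation $Y_1(\tau)-\rho Y_1(\tau-1)$ is independent of $E_\tau$. Therefore
$$\mathbb E\{(E_{\tau+1}-E_\tau)Y_1(\tau)\}=\mathbb E\{E_{\tau+1}Y_1(\tau)\}-\rho\,\mathbb E\{E_\tau Y_1(\tau-1)\}.$$
Each expectation on the right has absolute value at most $C$. Summing over the blocks of each epoch yields
$$|\langle x_1Y_1\rangle|\le\frac{C}{nH}+\frac{2C}{D'}\le\frac1{\sqrt H}+\frac{4C}D\le\frac{\sqrt\kappa}{10}, \tag{11}$$
provided that $H_0$, and then $K_0$, are large enough.

*Step 4: causality links the two responses.* Put $\Theta=\sqrt\kappa\,Y_1-\kappa\xi_1$. By (8), for every $h\ge0$,
$$\operatorname{Cov}(G_2(\tau),G_1(\tau-h))=\kappa\rho^h-\kappa\mathbf 1_{\{h=0\}}=\operatorname{Cov}(\Theta(\tau),G_1(\tau-h)).$$
These variables are jointly Gaussian, and the other generators of $\mathcal G_\tau$ are independent of the current copy. It follows that
$$M(\tau):=\mathbb E\{G_2(\tau)\mid\mathcal G_\tau\}=\mathbb E\{\Theta(\tau)\mid\mathcal G_\tau\}.$$
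In particular, $M$ is centered Gaussian with variance at most $2\kappa$. By (10) and (11),
$$\langle x_1M\rangle=\langle x_1\Theta\rangle\ge\kappa/10 .$$

Given $\mathcal G_\tau$, the variable $G_2(\tau)$ is Gaussian with mean $M(\tau)$ and a constant variance $v^2\in[1,2]$. The lower bound on $v^2$ comes from the independent term $\xi_2(\tau)$. Expanding the normal distribution function gives
$$\Big|\mathbb E\{a_2\mid\mathcal G_\tau\}-\sqrt{2/\pi}\,M/v\Big|\le|M|^3 .$$
Since $\sqrt{2/\pi}/v>1/2$, for large $H_0$ we obtain
$$\langle a_2x_1\rangle\ge\kappa/20-6\kappa^{3/2}\ge\kappa/40 .$$

The kernel in (8) is odd. Thus $-G_1$ has the same covariances with the past of $G_2$ as $G_2$ has with the past of $G_1$. Steps 3 and 4, applied to user 2, give $\langle-a_1x_2\rangle\ge\kappa/40$. Adding the two bounds proves (7). ∎

### B. The multiscale algorithm

We now show that (7) has the right order. The idea is that a tariff sequence has bounded spectral mass, and an account with parameter $V_j$ is vulnerable mainly to frequencies near its own time scale.

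**Multiscale DR-ESM.** Given $\epsilon\in(0,1]$ and $k\ge1$, set $V=\max(1,R,2R^2/\epsilon)$. Run Compartment DR-ESM with
$$V_j=k\,2^jV,\qquad \pi_j=1/k,\qquad j=1,\dots,k. \qquad ◇$$

Each user stores $k$ numbers and solves one DR-ESM program per slot. The users exchange no messages.

**Theorem 3.** *In every regular market, with any number of users and private tariffs, Multiscale DR-ESM is $\epsilon$-efficient, uses capacity $O(k2^k/\epsilon)$, and has gain at most $K/k$. Consequently, for $C\ge K/\epsilon$, a suitable choice of $k$ gives*
$$\text{gain}\le\frac{K}{\log(2+\epsilon C)}. \tag{12}$$
◇

*Proof.* See Appendix B. ∎

The bound holds against adaptive strategies that observe every account. The shared seed is unnecessary if $u$ is a sum of terms that each involve one user's action, as in (6). In that case, equations (13) and (14) of the proof also hold when users draw their indices independently.

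## V. Published Tariffs

When past tariff profiles are published, the users can compute a common forecast and let it select the account.

**Forecast DR-ESM.** Fix $h\in(0,1)$. Choose a continuous partition of unity $\phi_1,\dots,\phi_k$ on $\mathcal P$, with $k=O(h^{1-|\mathcal A|})$, such that $\phi_j$ is supported within distance $h$ of a point $Q_j\in\mathcal P$. Set
$$n=\left\lceil\frac{R(\bar p+4)}{\epsilon}+\frac{2D}h\right\rceil,\qquad m=\left\lceil\frac{2k}{h^2}\right\rceil,\qquad V_j=V=\frac{\max(1,R)\,mn}{h}.$$
A block has $n$ slots, and a cycle has $m$ blocks. At the start of each cycle, reset vectors $z_1,\dots,z_k\in\mathbb R^{\mathcal A}$ to zero. For each block:

1. By a common deterministic rule, select a fixed point $\hat Q$ of $Q\mapsto\operatorname{Proj}_{\mathcal P}\big(Q+\sum_j\phi_j(Q)z_j\big)$. One exists by Brouwer's theorem.
2. Run Compartment DR-ESM with $\pi_j=\phi_j(\hat Q)$.
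3. Let $\bar\alpha$ be the tariff frequency over the first $n-D$ slots of the block. Add $\phi_j(\hat Q)(\bar\alpha-\hat Q)$ to each $z_j$. ◇

**Theorem 4.** *In every regular market with $D<\infty$, and for $\epsilon\in(0,1]$, Forecast DR-ESM is $\epsilon$-efficient, uses capacity $O\big((\epsilon^{-1}+D)h^{-2|\mathcal A|-2}\big)$, and has gain at most $K\sqrt h$.* ◇

*Proof.* See Appendix C. ∎

We make no claim about the cost of computing the fixed point. The theorem shows that the exponential requirement comes from the users' lack of information about one another's tariffs.

Let $C^*(\epsilon,\delta,D)$ be the infimum of the capacities that admit $\epsilon$-efficient controllers with gain at most $\delta$.

**Corollary 1.** *For $\epsilon,\delta\in(0,1]$, every regular market satisfies*
$$C^*\le K\min\big\{\epsilon^{-1}e^{K/\delta},\ (\epsilon^{-1}+D)\,\delta^{-4|\mathcal A|-4}\big\}.$$
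*For $\epsilon\le\epsilon_0$, the market $\mathcal M_0$ satisfies, with an absolute constant $c'>0$,*
$$C^*+\epsilon^{-1}\ge c'\min\big\{\epsilon^{-1}e^{c/\delta},\ D\sqrt\delta\big\}. \qquad ◇$$

*Proof.* The upper bound follows from Theorems 3 and 4. For the lower bound, take an admissible capacity $C$ and let $C'=\max(C,1/\epsilon)$. If $\log(2+\epsilon C')\ge c/\delta$, then $3\epsilon C'\ge e^{c/\delta}$. Otherwise (7) would give a gain above $\delta$. The delay condition of Theorem 2 must then fail, so $D<K_0C'\sqrt{c/\delta}$. ∎

## VI. Conclusion

In regular markets, one DR-ESM user holds a strategic utility close to its Stackelberg value with a battery of polynomial size. With two users and private tariffs, the capacity required of any efficient controllers can be exponential in $1/\delta$. A multiscale version of DR-ESM matches this up to the constant in the exponent. Prompt publication of tariffs restores a polynomial bound.

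These results concern long-run averages, and the constants are not optimized. The lower bound is a worst-case statement, proved in a market where the utility is indifferent among fixed tariff mixes. It bounds the utility's payoff and does not assert an equal loss to the users. Upper bounds without regularity, and a description of which objectives admit a positive gain, remain open.

## Appendix A – Proof of Lemma 1

Fix a user. If $E^j<R$, then $\lambda^j>\bar p$, and by (2) the account cannot fall. If $E^j>\bar pV_j+R$, then $\lambda^j<0$, and it cannot rise. Since $|x|\le R$, the interval $[0,\bar pV_j+2R]$ is invariant. As $V_j\ge R$, the internal prices lie in $[-1,\bar p+1]$.

Put $\Phi=\frac12\sum_jV_j(\lambda^j)^2$ and $\bar\lambda=\sum_j\pi_j\lambda^j$. We have
$$\Delta\Phi\le-\lambda^Jx+R^2/(2V_{\min}).$$
Average over $J$ and use $\langle\Delta\Phi\rangle=0$. This gives
$$\langle f\rangle\le\Big\langle\sum_j\pi_j\min_y\,(f-\lambda^jx)\Big\rangle+\frac{R^2}{2V_{\min}}\le\langle f^\circ-\bar\lambda x^\circ\rangle+\frac{R^2}{2V_{\min}}$$
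for any feasible actions with costs $f^\circ$ and flows $x^\circ$. The second comparison holds on every sample path, so these actions may be noncausal.

For the lookahead actions, $\sum x^\circ=0$ in each frame. Hence $|\sum\bar\lambda x^\circ|\le RL\sum|\Delta\bar\lambda|$ over that frame. Moreover,
$$\langle|\Delta\bar\lambda|\rangle\le R/V_{\min}+(\bar p+2)/n .$$
This proves efficiency.

For i.i.d. tariffs with law $Q$, compare instead with $y(\lambda^*(Q),\omega(t))$. Its flow is centered and independent of $\bar\lambda(t)$, so $\langle\bar\lambda x^\circ\rangle=0$. ∎

## Appendix B – Proof of Theorem 3

Efficiency and the capacity bound follow from Lemma 1. Put $W_j=kV_j$, and let $\lambda^j\in\mathbb R^N$ collect the users' prices for account $j$. Then
$$\langle u\rangle=\frac1k\sum_j\langle U(\alpha,\lambda^j)\rangle, \tag{13}$$
$$\Delta\lambda^j=-\frac{\mu(\alpha,\lambda^j)}{W_j}+\zeta^j,\qquad \mathbb E\{\zeta^j(t)\mid\mathcal F_t\}=0,\qquad \mathbb E|\zeta^j|^2\le\mathbb E|\Delta\lambda^j|^2\le\frac K{W_jV_j}. \tag{14}$$

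For the analysis only, define moving averages $P^j(t)\in\mathcal P$, with arbitrary initial values, by
$$\alpha=P^j+W_j\,\Delta P^j. \tag{15}$$
For a bounded vector process $Z$, define the seminorm
$$[Z]^2=\sum_{m=1,2,4,\dots}\frac{\|\Delta_mZ\|^2}{m}<\infty .$$
Applying a Lipschitz map to $Z$ multiplies $[Z]$ by at most the Lipschitz constant. Expanding an integer $s$ in binary shows that
$$\|\Delta_sZ\|\le4\sqrt s\,[Z]. \tag{16}$$

**Lemma 2.** *(a) For bounded processes $Y$ and $Z$, $|\langle Y\cdot\Delta Z\rangle|\le\frac12[Y][Z]$.*

*(b) For every utility strategy, $\sum_jW_j[P^j]^2\le K$.* ◇

*Proof.* Part (a) is a dyadic form of Young's argument [20]. Let $I_m=\langle Y\cdot\Delta_mZ\rangle/m$. Shift invariance gives
$$I_{2m}-I_m=-\frac{\langle\Delta_mY(t)\cdot\Delta_mZ(t+m)\rangle}{2m}.$$
Since $I_m\to0$, summing over dyadic $m$ and applying Cauchy–Schwarz proves (a).

For (b), the sequence $h\mapsto\langle\alpha(t)\cdot\alpha(t+|h|)\rangle$ is positive definite and equals one at zero. By Herglotz's theorem, it is the Fourier transform of a probability measure $\sigma$ on $[-\pi,\pi]$.

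Up to a vanishing initial term, $P^j$ is a summable linear filter of $\alpha$. Its squared frequency response is
$$\frac1{1+4W_j(W_j-1)\sin^2(\theta/2)}\le\frac K{1+W_j^2\theta^2},$$
because $W_j\ge2$. Also, summing over dyadic $m$,
$$\sum_m\frac{|e^{\mathrm im\theta}-1|^2}m\le\sum_m\frac{\min(4,m^2\theta^2)}m\le K|\theta| .$$
Consequently,
$$\sum_jW_j[P^j]^2\le K\int\sum_j\frac{W_j|\theta|}{1+W_j^2\theta^2}\,d\sigma(\theta).$$
The inner sum is uniformly bounded, since $W_{j+1}=2W_j$. ∎

The next lemma charges the gain at each account to the corresponding term of Lemma 2(b).

**Lemma 3.** *For each $j$,*
$$\langle U(\alpha,\lambda^j)\rangle\le u^*+K\Big(W_j[P^j]^2+\frac{\log W_j}{V_j}\Big). \qquad ◇$$

*Proof.* Drop the index $j$ from $\lambda$, $P$, $W$ and $\zeta$, and put
$$A=W[P]^2,\quad B=W[\lambda]^2,\quad e=\lambda-\lambda^*(P),\quad \nu=\frac{\log W}{V_j}.$$
By Lemma 2(a), for Lipschitz maps $g$ determined by the market,
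$$W|\langle g(P,\lambda)\cdot\Delta P\rangle|\le K(A+\sqrt{AB}),\qquad W|\langle g(P)\cdot\Delta\lambda\rangle|\le K\sqrt{AB}. \tag{17}$$
By (14) and (15), every bounded process $Y$ adapted to $(\mathcal F_t)$ satisfies
$$\langle Y\cdot\mu(P,\lambda)\rangle=-W\langle Y\cdot\Delta\lambda\rangle-W\langle Y\cdot\mu(\Delta P,\lambda)\rangle. \tag{18}$$
Here $\mu(\Delta P,\lambda)=\sum_a\mu(a,\lambda)\Delta P_a$. So (17) bounds the last term whenever $Y$ is a Lipschitz function of $(P,\lambda)$.

*Step 1: the tracking error.* Take $Y=e$ in (18). Since $\langle\Delta|\lambda|^2\rangle=0$,
$$-W\langle\lambda\cdot\Delta\lambda\rangle=\tfrac W2\|\Delta\lambda\|^2\le K\nu .$$
The remaining terms are $W\langle\lambda^*(P)\cdot\Delta\lambda\rangle$ and $-W\langle e\cdot\mu(\Delta P,\lambda)\rangle$, and both are covered by (17). Using (3), we obtain
$$\|e\|^2\le K(A+\sqrt{AB}+\nu). \tag{19}$$

*Step 2: the variation of the internal prices.* Fix $\beta\in(0,1)$. The constants $K$ in this step are independent of $\beta$ until it is chosen.

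For every $m$, we have $\|\Delta_m\lambda\|\le2\|e\|+K\|\Delta_mP\|$. The dyadic terms with $m>\beta W$ therefore contribute at most $K(\|e\|^2/\beta+A)$ to $B$.

For $m\le\beta W$, summing (14) and using (15) gives
$$\Delta_m\lambda(t)=-\frac1W\sum_{s<m}\mu(P,\lambda)(t+s)-\sum_{s<m}\mu(\Delta P,\lambda)(t+s)+\sum_{s<m}\zeta(t+s).$$
We bound the three terms in turn.

- Since $|\mu(P,\lambda)|\le K|e|$, the first has norm at most $Km\|e\|/W$.
- In the second, replace $\lambda(t+s)$ by $\lambda(t)$. The resulting sum is $\mu(\Delta_mP(t),\lambda(t))$, with norm at most $K\|\Delta_mP\|$. Because $|\Delta P|\le2/W$, (16) bounds the replacement error by
$$\frac KW\sum_{s<m}\|\Delta_s\lambda\|\le\frac{Km^{3/2}[\lambda]}W .$$
- The third is a martingale sum, with squared norm at most $Km/(WV_j)$.

Square these bounds, multiply by $W/m$, and sum over dyadic $m\le\beta W$. The contribution to $B$ is at most $K(\|e\|^2+A+\beta^2B+\nu)$.

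Choose $\beta$ so that $K\beta^2\le1/2$. Since $B$ is finite, it follows that $B\le K(\|e\|^2+A+\nu)$. Combining this with (19), and using $K\sqrt{AB}\le B/2+K^2A/2$, gives
$$B+\|e\|^2\le K(A+\nu). \tag{20}$$

*Step 3: the payoff.* By (15) and (5),
$$\langle U(\alpha,\lambda)\rangle\le u^*+\langle F(P)\cdot\mu(P,\lambda)\rangle+K\|e\|^2+W\langle U(\Delta P,\lambda)\rangle .$$
Rewrite the second term using (18) with $Y=F(P)$. By (17) and (20), every term after $u^*$ is at most $K(A+\nu)$. ∎

To finish, note that $V_j\ge\max(k,2^j)$. Thus $\log W_j\le2\log V_j$, and $\sum_j(\log W_j)/V_j\le K$. Equation (13), Lemma 3 and Lemma 2(b) give $\langle u\rangle\le u^*+K/k$. Taking the largest $k$ that fits within capacity $C$ gives (12). ∎

## Appendix C – Proof of Theorem 4

We have $V\ge Rn$ and $n\ge R(\bar p+4)/\epsilon$, so Lemma 1 gives efficiency. The capacity is $O(kV)=O(k^2n/h^3)$, which is the stated bound.

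The fixed-point property implies
$$\Big(\sum_j\phi_j(\hat Q)z_j\Big)\cdot(Q-\hat Q)\le0\quad\text{for all }Q\in\mathcal P .$$
Hence $\sum_j|z_j|^2$ grows by at most $|\bar\alpha-\hat Q|^2\le2$ per block. At the end of a cycle,
$$\sum_j|z_j|\le\sqrt{2km}\le hm .$$

The vector $\bar\alpha$ is within $h$ of the frequency over the full block. Also $|\hat Q-Q_j|\le h$ whenever $\pi_j>0$. So in every cycle,
$$\sum_j\Big|\sum_t\pi_j(t)(\alpha(t)-Q_j)\Big|\le3hmn .$$

Each internal price moves by at most $Rmn/V\le h$ during a cycle. Freezing the prices at the start of each cycle therefore gives
$$\Big|\Big\langle\sum_j\pi_j\,g_j(\lambda^j)\cdot(\alpha-Q_j)\Big\rangle\Big|\le Kh \tag{21}$$
for any maps $g_j$ whose bounds and Lipschitz constants depend only on the market.

Let $e^j=\lambda^j-\lambda^*(Q_j)$. The bounded process $\frac V2\sum_j|e^j|^2$ has zero average increment, so
$$\Big\langle\sum_j\pi_j\,e^j\cdot\mu(\alpha,\lambda^j)\Big\rangle\le K/V\le Kh .$$
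Replace $\alpha$ by $Q_j$ using (21), and apply (3). This yields $\langle\sum_j\pi_j|e^j|^2\rangle\le Kh$. Finally, (21), (4) and Cauchy–Schwarz give
$$\langle u\rangle=\Big\langle\sum_j\pi_jU(\alpha,\lambda^j)\Big\rangle\le\Big\langle\sum_j\pi_jU(Q_j,\lambda^j)\Big\rangle+Kh\le u^*+K\sqrt h. \qquad ∎$$

## References

[1] L. Huang, J. Walrand, and K. Ramchandran, "Optimal demand response with energy storage management," arXiv:1205.4297, 2012.

[2] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," *ACM SIGMETRICS*, 2011.

[3] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE CDC*, 2010.

[4] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[5] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

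[6] L. Jia and L. Tong, "Dynamic pricing and distributed energy management for demand response," arXiv:1601.02319, 2016.

[7] P. Dudine, I. Hendel, and A. Lizzeri, "Storable good monopoly: The role of commitment," *American Economic Review*, 2006.

[8] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685, 2024.

[9] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[10] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a no-regret buyer," *ACM EC*, 2018.

[11] Y. Deng, J. Schneider, and B. Sivan, "Strategizing against no-regret learners," *NeurIPS*, 2019.

[12] R. Kumar, J. Schneider, and B. Sivan, "Strategically-robust learning algorithms for bidding in first-price auctions," *ACM EC*, 2024.

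[13] G. Fikioris, B. Sivan, and É. Tardos, "Learning vs. optimizing bidders in budgeted auctions," preprint, 2026.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[15] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, 2003.

[16] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," *ACM STOC*, 2024.

[17] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," *ACM STOC*, 2024.

[18] B. Peng, "High dimensional online calibration in polynomial time," preprint, 2025.

[19] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," *COLT*, 2004.

[20] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, 1936.
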